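# The evaluation cost of mixed-variable local minima in blackbox optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CatMADS framework distinguishes four types of mixed-variable local minima, on the premise that stronger types cost more evaluations. This work determines these costs when the objective is convex and Lipschitz in its continuous variables. Suppose that there are $N$ discrete configurations and $n$ continuous variables. Suppose also that a local minimum is compared with $b$ neighboring configurations, and with $a$ of them over a continuous ball. At polynomially small tolerance, the optimal number of evaluations is
$$n\sqrt{N\big(n^2(a+1)+b\big)},$$
up to logarithmic factors and a mixing parameter of the neighborhoods. This is the geometric mean of the cost of enumerating the configurations and the cost of verifying one candidate. The upper bound holds for every categorical distance. The lower bound holds for all randomized algorithms with exact function values, and the mixing parameter is logarithmic for Hamming neighborhoods and integer variables of bounded range. The proof constructs convex functions whose minimum value or minimizer stays statistically hidden for $\Omega(n^2)$ evaluations, and chains them along a random walk.

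## 1 Introduction

Direct search methods for mixed-variable problems aim at local optimality, whose meaning depends on the variables that may change together. Audet, Diouane, Hallé-Hannan, Le Digabel and Tribes [5] organize the choices into four types of local minima. They set the strongest aside as potentially too expensive, and they compare the others experimentally through the trigger of the extended poll.

Such comparisons concern one algorithm. They leave open which costs are unavoidable, how the costs depend on the number of neighbors, and how much cheaper local optimality is than global optimality. This work answers these questions.

### Notation

Vectors are bold, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is the unit ball of $\mathbb R^n$. Total variation distance is abbreviated TV. The letter $c$ denotes positive absolute constants that may change from line to line.

### 1.1 Scope

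A *configuration* is an element of the finite set $V=\mathcal X^{\rm cat}\times\mathcal X^{\rm int}$, and $N=|V|\ge2$. The class $\mathcal F$ consists of the functions $f:V\times\mathbb B\to[-1,1]$ such that every $f(v,\cdot)$ is convex and 1-Lipschitz. An algorithm is any measurable, adaptive, randomized procedure that accesses $f$ through exact evaluations. Its cost is its worst-case number of evaluations.

**Definition 1 (Local minimum).** A *neighborhood system* assigns sets $A(u)\subseteq B(u)\subseteq V\setminus\{u\}$ to each $u\in V$. Let $a=\max_u|A(u)|$ and $b=\max_u|B(u)|$. For $0<\varepsilon<1$ and $0<r\le1$, the point $(u,\boldsymbol x)$ is an *$(\varepsilon,r)$-local minimum* if
$$
\begin{aligned}
f(u,\boldsymbol x)&\le f(v,\boldsymbol y)+\varepsilon &&\text{for all } v\in A(u)\cup\{u\},\ \boldsymbol y\in\mathbb B,\ |\boldsymbol y-\boldsymbol x|\le r,\\
f(u,\boldsymbol x)&\le f(v,\boldsymbol x)+\varepsilon &&\text{for all } v\in B(u).
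\end{aligned}
$$

In [5] the tolerance is zero and the radius is unspecified. With a tolerance, the radius must be prescribed, since a comparison over a ball of radius $\varepsilon$ follows from a comparison at its center with tolerance $2\varepsilon$.

The four types of [5] are four neighborhood systems. Let $m\ge1$ be the number of categorical neighbors. Let $k$ be the largest number of other integer components within $\ell_1$-distance $\eta$ of a given one. Table 1 lists the resulting values of $a$ and $b$.

### 1.2 Objectives, contributions and organization

The objective is to find the optimal cost of each type. Theorems 1 and 2 give matching bounds, summarized in the last column of Table 1.

| Type | $a$ | $b$ | Optimal cost |
|---|---|---|---|
| [cat, int, cont] | $0$ | $m+k$ | $n^2\sqrt N+n\sqrt{N(m+k)}$ |
| [cat–cont, int] | $m$ | $m+k$ | $n^2\sqrt{Nm}+n\sqrt{Nk}$ |
| [cat–cont, cat–int] | $m$ | $mk+m+k$ | $n^2\sqrt{Nm}+n\sqrt{Nmk}$ |
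| [cat–int–cont] | $mk+m+k$ | $mk+m+k$ | $n^2\sqrt{Nm(k+1)}$ |

*Table 1: Costs of the four types, up to logarithmic factors, under the hypotheses of Corollary 1.*

Section 2 proves the upper bound, which adapts a classical algorithm. Section 3 proves the lower bound, which is the main contribution. Section 4 draws the consequences for the four types.

### 1.3 Essential concepts of the lower bound

The hard instance hides a descending walk in $V$. Each configuration carries three convex functions.

- A *value lock* conceals the height of the configuration for $\Omega(n^2)$ evaluations. One evaluation reveals that height at a special point, called the *key*.
- A *point lock* places the minimizer of the configuration at the key of its successor. It conceals this location for $\Omega(n^2)$ evaluations.
- A *screen* prevents an algorithm from sampling every configuration briefly and later recognizing the owner of a key.

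An algorithm can then either follow the walk, paying for one verification per segment, or pay about $n^2$ evaluations per guess to land further along it. Balancing the two gives the geometric mean.

### 1.4 Related work

Mixed-variable pattern search and the extended poll originate in [4]. They are developed in [2, 5], and data-driven neighborhoods are studied further in [6]. The guarantees in this line of work are asymptotic. Run time bounds for particular mixed-variable evolutionary algorithms appear in [12].

For purely discrete problems, Aldous [3] introduced descent from the best of a random sample, as well as lower bounds from a hidden walk. The lower bounds were sharpened in [1, 15] and extended to other graphs in [8, 10]. The walk through random milestones used here, and the congestion condition on it, come from [8, 10].

For purely continuous convex problems, Protasov [13] needs $O(n^2\log(n+1)\log(4/\varepsilon))$ values. Lower bounds of order $n^2/\log n$ were obtained in 2026 by Kerger [11] for deterministic algorithms and by Zhang, Zhang, Qi and Lin [14] for randomized ones. Both use maxima of linear functions, and both exploit the product structure of what remains unknown about the pieces. That idea is reused in Lemma 1, together with a Gaussian form of Lindsey's lemma and the discrepancy method [9].

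The transfer theorem of [7] turns continuous lower bounds into bounds for *global* mixed-integer optimization; see also [11]. It does not apply to local minima, which can be found without examining most configurations. For local minima, the cited results give only the larger of a continuous bound and a discrete bound. Table 1 shows that the cost is in general neither that maximum nor the product of the two.

## 2 A warm-started descent framework

Fix a deterministic solver that, given $v$, returns $\boldsymbol x_v$ and the value $\varphi(v)=f(v,\boldsymbol x_v)\le\min f(v,\cdot)+\varepsilon$ within $C$ evaluations. By [13], one may take $C=O(n^2\log(n+1)\log(4/\varepsilon))$. Put $C_{\rm ver}=C(a+1)+b$.

**Algorithm 1.**

0. **Initialization.** Draw $s=\lceil\sqrt{NC_{\rm ver}/C}\,\rceil$ independent uniform configurations. Let $u$ minimize $\varphi$ among them.
1. **Poll.** Evaluate $f(v,\boldsymbol x_u)$ for all $v\in B(u)$.
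2. **Extended poll.** Compute $\varphi(v)$ for all $v\in A(u)$.
3. **Update.** If $f(v,\boldsymbol x_u)<\varphi(u)-\varepsilon$ for some $v\in B(u)$, or $\varphi(v)<\varphi(u)$ for some $v\in A(u)$, set $u\leftarrow v$, compute $\boldsymbol x_u$ and go to Step 1. Otherwise return $(u,\boldsymbol x_u)$. Abort after $t=\lceil3N/s\rceil$ iterations.

**Theorem 1 (Upper bound).** *For every neighborhood system and every $f\in\mathcal F$, Algorithm 1 returns an $(\varepsilon,r)$-local minimum with probability at least $0.95$. Its cost is $O\big(\sqrt{NC\,(C(a+1)+b)}\big)$.*

*Proof.* A returned point satisfies Definition 1, since $\varphi(u)\le\varphi(v)\le f(v,\boldsymbol y)+\varepsilon$ for all $v\in A(u)\cup\{u\}$ and all $\boldsymbol y$. Every move strictly decreases $\varphi$, because $\varphi(v)\le f(v,\boldsymbol x_u)+\varepsilon$. With probability at least $1-e^{-3}$, the sample contains one of the $t$ lowest configurations for $\varphi$, and then the algorithm does not abort. The cost is at most $sC+tC_{\rm ver}$, and $C\le C_{\rm ver}\le2NC$. ∎

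Convexity enters only through the solver, so the same bound holds for any class that admits one.

## 3 Lower bound analysis

### 3.1 Dispersing neighborhoods

Some hypothesis on the neighborhoods is needed. If a small subset of $V$ contains all the neighbors of its elements, an algorithm can stay inside it. Let $\mathcal G$ be the directed graph with an arc $u\to v$ for each $v\in B(u)$.

**Definition 2 (Dispersing system).** A neighborhood system is *$\gamma$-dispersing* if the following holds for $\mathcal H=B$, and also for $\mathcal H=A$ when $a>0$. Let $D=\max_u|\mathcal H(u)|$. For each $u$ there is a random path $\mathcal W(u)$ in $\mathcal G$ whose first vertex lies in $\mathcal H(u)$, whose last vertex is uniform on $V$ and independent of the first, and such that for all $u,v\in V$,
$$
\mathbb P[v\in\mathcal W(u)]\le\frac\gamma D,\qquad \frac1N\sum_{u'\in V}\mathbb P[v\in\mathcal W(u')]\le\frac\gamma N. \tag{1}
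$$

Necessarily $\gamma\ge1$. Throughout, $\Lambda=nN/r$.

**Theorem 2 (Lower bound).** *There are absolute constants $c,K_0,n_0>0$ with the following property. Let $n\ge n_0$, let the neighborhood system be $\gamma$-dispersing, and let $\varepsilon\le\Lambda^{-K_0}$. If an algorithm returns an $(\varepsilon,r)$-local minimum of every $f\in\mathcal F$ with probability at least $2/3$, then its cost is at least*
$$\frac{c}{\gamma\log\Lambda}\;n\sqrt{N\big(n^2(a+1)+b\big)}.$$

The proof occupies Sections 3.2 to 3.5.

### 3.2 Hiding a shift

Let $d\ge16p$. Consider $2d$ independent standard Gaussian *shares* $\theta_1,\dots,\theta_{2d}$, namely vectors $\boldsymbol g_1,\dots,\boldsymbol g_d\in\mathbb R^d$ and matrices $M_1,\dots,M_d\in\mathbb R^{p\times d}$. Put $\boldsymbol g=\sum\boldsymbol g_j$ and $M=\sum M_j$. Let
$$\boldsymbol\Psi=M\boldsymbol g+\boldsymbol\psi_1(\boldsymbol g)+\boldsymbol\psi_2(M),$$
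where $\boldsymbol\psi_1,\boldsymbol\psi_2$ are measurable and $\mathbb E|\boldsymbol\Psi|\le d^2$. Given a *shift* $\boldsymbol s\in\mathbb R^p$ and $\sigma\in(0,1]$, put
$$\boldsymbol o=\boldsymbol\Psi+\boldsymbol s+\sigma\boldsymbol\zeta,$$
with $\boldsymbol\zeta$ an independent standard Gaussian vector.

A *lock* is the following oracle. A query consists of affine functions $l_1,\dots,l_{2d}$. The answer consists of $\boldsymbol o$, the value $\max_jl_j(\theta_j)$, and the smallest maximizing index.

**Lemma 1 (Hidden shift).** *For any algorithm making $q\le d^2/8$ queries, the transcripts under the shifts $\boldsymbol s$ and $\boldsymbol 0$ are within $O(d^2\sqrt{|\boldsymbol s|})$ in TV, uniformly in $\sigma$.*

*Proof.* It suffices to treat a deterministic algorithm that is given $\boldsymbol o$, makes exactly $q$ queries, and then accepts or rejects. Let $\alpha_{\boldsymbol o}(\theta)\in\{0,1\}$ be its decision.

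*Step 1.* We show that for every fixed $\boldsymbol o$ and every $|\boldsymbol\xi|\ge1$,
$$
\big|\mathbb E\,\alpha_{\boldsymbol o}(\theta)e^{i\langle\boldsymbol\xi,\boldsymbol\Psi\rangle}\big|\le\big(\sqrt{2d}/|\boldsymbol\xi|\big)^{d/4}. \tag{2}
$$

Consider an auxiliary experiment in which each query is answered by a uniformly random index $j$ and the value $l_j(\theta_j)$. Given the transcript $\mathcal T$, the shares are then independent. The law $\mu_j$ of $\theta_j$ is a standard Gaussian conditioned on $q_j$ affine equations, where $\sum q_j=q$.

Given $\mathcal T$, the event that every reported index is the correct maximizer is a product $\prod_jE_j$. The true joint law of $(\theta,\mathcal T)$ has density $(2d)^q\prod_j\mathbf 1_{E_j}(\theta_j)$ with respect to the auxiliary one. Hence, in the true experiment, the shares are independent given $\mathcal T$, with laws $\mu_j(\cdot\mid E_j)$. Moreover, the numbers $a_j=\mu_j(E_j)$ satisfy
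$$\mathbb E\prod_ja_j^{-1}\le(2d)^q. \tag{3}$$

At least $d/2$ vector shares have $q_j\le d/4$. Choose the one among them with the largest $a_j$, and choose a matrix share $j'$ in the same way. Then $(a_ja_{j'})^{d/2}\ge\prod_ia_i$.

Let $E\subseteq\mathbb R^d$ consist of the vectors $\boldsymbol e$ such that $\boldsymbol e$ is orthogonal to the normals of the equations on $\theta_j$, and $\boldsymbol\xi\boldsymbol e^\top$ is orthogonal to the normals of the equations on $\theta_{j'}$. Then $\dim E\ge d/2$. Under $\mu_j\otimes\mu_{j'}$,
$$\theta_j=\boldsymbol U+\theta_j^\circ,\qquad\theta_{j'}=\boldsymbol\xi\boldsymbol U'^\top/|\boldsymbol\xi|+\theta_{j'}^\circ,$$
where the four random terms are independent and $\boldsymbol U,\boldsymbol U'$ are standard Gaussian on $E$.

Fix $\theta_j^\circ$, $\theta_{j'}^\circ$ and all other shares. Then $\langle\boldsymbol\xi,\boldsymbol\Psi\rangle$ equals $|\boldsymbol\xi|\langle\boldsymbol U,\boldsymbol U'\rangle$ plus a function of $\boldsymbol U$ plus a function of $\boldsymbol U'$. For square integrable $f_1,f_2$, Plancherel's theorem and the bound $(2\pi)^{-\dim E/2}$ on the Gaussian density give
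$$\big|\mathbb E f_1(\boldsymbol U)f_2(\boldsymbol U')e^{i|\boldsymbol\xi|\langle\boldsymbol U,\boldsymbol U'\rangle}\big|\le|\boldsymbol\xi|^{-\dim E/2}\big(\mathbb E|f_1|^2\,\mathbb E|f_2|^2\big)^{1/2}.$$
Apply this to the indicators of $E_j$ and $E_{j'}$ multiplied by the two phases. Average over $\theta_j^\circ,\theta_{j'}^\circ$ with the Cauchy–Schwarz inequality, and divide by $a_ja_{j'}$. This yields
$$\big|\mathbb E[e^{i\langle\boldsymbol\xi,\boldsymbol\Psi\rangle}\mid\mathcal T]\big|\le|\boldsymbol\xi|^{-d/4}(a_ja_{j'})^{-1/2}\le|\boldsymbol\xi|^{-d/4}\prod_ia_i^{-1/d}.$$
Now (2) follows from (3) and Jensen's inequality.

*Step 2.* Put $\rho=|\boldsymbol s|^{-1/2}$. We may assume $\rho\ge4d^2$, since otherwise the claim is trivial. Let $\phi_\sigma$ be the density of $\sigma\boldsymbol\zeta$, and set
$$\mathsf p_{\boldsymbol o}(\boldsymbol y)=\mathbb E\,\alpha_{\boldsymbol o}(\theta)\phi_\sigma(\boldsymbol y-\boldsymbol\Psi)\ \le\ \mathsf p(\boldsymbol y)=\mathbb E\,\phi_\sigma(\boldsymbol y-\boldsymbol\Psi).$$
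The two acceptance probabilities differ by $\int[\mathsf p_{\boldsymbol o}(\boldsymbol o-\boldsymbol s)-\mathsf p_{\boldsymbol o}(\boldsymbol o)]\,d\boldsymbol o$. By Markov's inequality, the region $|\boldsymbol o|>\rho$ contributes $O(d^2/\rho)$.

Choose a Schwartz function $\chi$ on $\mathbb R$ whose Fourier transform lies in $[0,1]$ and equals 1 on $[-\rho,\rho]$, with $\|\chi'\|_1=O(\rho)$. Let $\boldsymbol e=\boldsymbol s/|\boldsymbol s|$ and $\tilde{\mathsf p}_{\boldsymbol o}(\boldsymbol y)=\int\chi(t)\mathsf p_{\boldsymbol o}(\boldsymbol y-t\boldsymbol e)\,dt$. By (2) and Fourier inversion,
$$\sup|\mathsf p_{\boldsymbol o}-\tilde{\mathsf p}_{\boldsymbol o}|\le(2\pi)^{-p}\int_{|\boldsymbol\xi|>\rho}\big(\sqrt{2d}/|\boldsymbol\xi|\big)^{d/4}d\boldsymbol\xi.$$
The unit ball of $\mathbb R^p$ has volume at most $2^p$, and $p\le d/16$. So this bound, integrated over $|\boldsymbol o|\le\rho$, is at most
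$$\rho^{2p}(\sqrt{2d}/\rho)^{d/4}\le(2d/\rho)^{d/8}\le2d/\rho.$$
Finally,
$$|\tilde{\mathsf p}_{\boldsymbol o}(\boldsymbol o-\boldsymbol s)-\tilde{\mathsf p}_{\boldsymbol o}(\boldsymbol o)|\le\int\big|\chi(t-|\boldsymbol s|)-\chi(t)\big|\,\mathsf p(\boldsymbol o-t\boldsymbol e)\,dt.$$
The integral of the right side over $\boldsymbol o$ is at most $|\boldsymbol s|\,\|\chi'\|_1=O(1/\rho)$. The total is $O(d^2/\rho)$. ∎

**Definition 3 (Delayed lock).** A *delayed lock* answers with shift $\boldsymbol 0$ until the algorithm *switches* it, which must happen before query $q+1$ is answered. The lock then reads $\boldsymbol s$ and redraws its shares from their conditional law under the shift $\boldsymbol s$, given the answers so far. If no query has been made, it draws the shares and $\boldsymbol o$ afresh. After the switch, the shares may be disclosed.

This conditional law is proportional to $\phi_\sigma(\boldsymbol o-\boldsymbol\Psi-\boldsymbol s)\prod_j\mu_j(d\theta_j\mid E_j)$. After the switch, a true lock and a delayed lock continue by the same Markov kernel. Therefore *delaying a lock changes the law of an interaction of any length by $O(d^2\sqrt{|\boldsymbol s|})$ in TV.*

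### 3.3 Screens

Let $2\le d\le n$ and $\sigma_0=1/(32d\Lambda)$. Let $S$ be a $d\times d$ matrix of independent uniform signs. Let $\hat S=S+\sigma_0\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix. The *screen* is the convex function
$$P(\boldsymbol\alpha,\boldsymbol\beta)=\max\Big\{\big|1-\textstyle\sum_i\alpha_i\big|,\ \|\hat S\boldsymbol\alpha-\boldsymbol\beta\|_\infty\Big\},\qquad\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^d.$$
Its key is $(\boldsymbol e_i,S\boldsymbol e_i)$, where $\boldsymbol e_i$ is an independent, uniformly random coordinate vector. If the entries of $\Gamma$ are at most $\Lambda$ in absolute value, then $P\le1/(32d)$ at the key.

**Lemma 2 (Unrecognizable key).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$ and $q_0=\lfloor cd/\log\Lambda\rfloor$. For any algorithm making at most $q_0$ evaluations of $P$:*

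1. *With probability at least $0.999$, all returned values are at least $1/(8d)$.*
2. *The pair (transcript, key) is within $0.001$ in TV of the pair (transcript, independent copy of the key).*

*Proof.* Take the algorithm deterministic. Strengthen each answer to a row $j$ attaining $\|\hat S\boldsymbol\alpha-\boldsymbol\beta\|_\infty$ and the value $\langle\hat S_j,\boldsymbol\alpha\rangle$. Record this value as $y=\langle\hat S_j,\boldsymbol u\rangle$, where $\boldsymbol u$ is the normalized component of $\boldsymbol\alpha$ orthogonal to the earlier queries answered by row $j$. Omit $y$ if that component vanishes.

Compare with uniformly random rows, as in Lemma 1. Given $S$, each new $y$ is then Gaussian with variance $\sigma_0^2$. Hence the true transcript $\mathcal T$ has conditional density at most $\sigma_0^{-q_0}$.

The mutual information is at most the expected log-likelihood ratio against any fixed law of $\mathcal T$. Take the law with uniform rows and standard Cauchy values $y$. Since $|y|\le\|\hat S\|_F$,
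$$I:=I(S;\mathcal T)\le q_0\,\mathbb E\log\frac{\pi d(1+\|\hat S\|_F^2)}{\sigma_0}=O(q_0\log\Lambda)=O(cd).$$

Suppose that the entries of $\Gamma$ are bounded by $\Lambda$, which fails with probability at most $2d^2e^{-\Lambda^2/2}$. If $P(\boldsymbol\alpha,\boldsymbol\beta)<1/(8d)$, then $\|\boldsymbol\alpha\|_\infty\ge1/(2d)$, and so $\|S\boldsymbol\alpha-\boldsymbol\beta\|_\infty<\|\boldsymbol\alpha\|_\infty$.

For fixed $(\boldsymbol\alpha,\boldsymbol\beta)$, the last inequality has probability at most $2^{-d}$. Indeed, in each row, at most one sign at the largest coordinate of $\boldsymbol\alpha$ is compatible with it. By data processing, it holds at some query with probability at most $(I+\log2)/\log(2^d/q_0)$. This proves Statement 1 for small $c$; the case $q_0=0$ is trivial.

The columns of $S$ are independent, so $\sum_iI(S\boldsymbol e_i;\mathcal T)\le I$. Pinsker's inequality bounds the distance in Statement 2 by $\sqrt{I/(2d)}$. ∎

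### 3.4 The hard instances

Set $d=\lfloor n/490\rfloor$ and $q=\lfloor d^2/8\rfloor$.

**The walk.** Fix $\mathcal H\in\{A,B\}$, an integer $T\le N$ and a root $z_0\in V$. For $j=1,\dots,T$, draw the segment $W_j$ as $\mathcal W(z_{j-1})$, and call its last vertex $z_j$ a *milestone*. Concatenate $z_0,W_1,\dots,W_T$.

- For $v$ on this walk, the *level* $\operatorname{lev}(v)$ is minus the index of the last visit to $v$, with indices starting at 0. The *successor* of $v\ne z_T$ is the vertex that follows this visit.
- For $v$ off the walk, $\operatorname{lev}(v)$ is its distance to $z_0$ in $\mathcal G$. Its successor is the next vertex on a fixed shortest path.

Thus $|\operatorname{lev}|\le N^2$, and every $u\ne z_T$ has a successor in $B(u)$ whose level is lower by at least 1.

The *pointer* $\pi(u)$ is the successor of $u$, with two exceptions. The vertex $z_T$ has no pointer. When $\mathcal H=A$, neither does a vertex whose last visit is as one of $z_0,\dots,z_{T-1}$; its successor lies in $A(u)$.

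**Value locks.** The positive parameters $\delta,\nu,R_0,K,\delta',\sigma,\mu$ are fixed below. For $\boldsymbol e,\boldsymbol t\in\mathbb R^J$, let
$$\operatorname{gate}(\boldsymbol e,\boldsymbol t)=J\max_j(e_j-t_j)+\sum_jt_j.$$
Its minimum over $\boldsymbol t$ is $\sum_je_j$, attained at $\boldsymbol t=\boldsymbol e$.

Each $v$ has an independent lock with $p=1$ and shift $\delta\operatorname{lev}(v)$. Regard its $2d$ shares as vectors with sum $\boldsymbol\Theta$, and take $\Psi=\frac12|\boldsymbol\Theta|^2$, which has the required form. Define
$$G_v(\boldsymbol x,\boldsymbol t)=\operatorname{gate}\big((\langle\theta_j,\boldsymbol x\rangle)_j,\boldsymbol t\big)+\tfrac12|\boldsymbol x|^2+o.$$
Its minimum is $\omega_v=\delta\operatorname{lev}(v)+\sigma\zeta$, attained at $\boldsymbol x=-\boldsymbol\Theta$ and $t_j=-\langle\theta_j,\boldsymbol\Theta\rangle$.

Give $v$ an independent screen $P_v$, and define on $\mathbb R^{5d}$
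$$\Phi_v(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol x,\boldsymbol t)=\max\big\{K\,(16d\,P_v(\boldsymbol\alpha,\boldsymbol\beta)-1)-1,\ G_v(\boldsymbol x,\boldsymbol t)\big\}.$$
The *key* $\boldsymbol k_v\in\mathbb R^{5d}$ consists of the key of $P_v$ and the minimizer of $G_v$ just described.

**Targets.** Give the vertices independent uniform colors $\operatorname{col}(v)\in\{0,1\}$ and distinct indices $\operatorname{idx}(v)\in\{1,\dots,N\}$. Put $\lambda_v=\operatorname{col}(v)+\nu\operatorname{idx}(v)$. If $\pi(u)=v$, the *target* $\boldsymbol s_u\in\mathbb R^{10d}$ is the solution $(\boldsymbol y^1,\boldsymbol y^2)$ of
$$
\boldsymbol y^1+\lambda_u\boldsymbol y^2=\boldsymbol k_u,\qquad\boldsymbol y^1+\lambda\boldsymbol y^2=\boldsymbol k_v,\qquad
\lambda=\begin{cases}\operatorname{col}(v)&\text{if }\operatorname{col}(v)\ne\operatorname{col}(u),\\ \lambda_v&\text{otherwise.}\end{cases}
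$$
If $u$ has no pointer, then $\boldsymbol s_u=(\boldsymbol k_u,\boldsymbol 0)$. When the colors differ, the target depends on $v$ only through its key.

**Point locks.** Each $u$ has a second independent lock, with dimensions $p=10d$ and $d'=160d$, and with $\boldsymbol\Psi=M\boldsymbol g$. Its shift is $\delta'\boldsymbol s_u$, replaced by $\boldsymbol 0$ if $|\boldsymbol s_u|>R_0$. Define
$$H_u(\boldsymbol y,\boldsymbol x',\boldsymbol t')=\operatorname{gate}(\boldsymbol e,\boldsymbol t')+\tfrac12|\boldsymbol x'|^2+\tfrac12\sigma\delta'|\boldsymbol y|^2-\sigma\langle\boldsymbol o,\boldsymbol y\rangle,$$
where $\boldsymbol e$ lists the $2d'$ numbers $-\langle\boldsymbol g_j,\boldsymbol x'\rangle$ and $\sigma\boldsymbol y^\top M_j\boldsymbol x'$. This function is convex when $\sigma(2d'\|M_j\|)^2\le\delta'$ for all $j$. Minimizing at $\boldsymbol t'=\boldsymbol e$ and $\boldsymbol x'=\boldsymbol g-\sigma M^\top\boldsymbol y$ gives, when $|\boldsymbol s_u|\le R_0$,
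$$
\min_{\boldsymbol x',\boldsymbol t'}H_u=\text{const}+\tfrac12\sigma\delta'|\boldsymbol y-\boldsymbol s_u|^2-\sigma^2\big(\tfrac12|M^\top\boldsymbol y|^2+\langle\boldsymbol\zeta,\boldsymbol y\rangle\big). \tag{4}
$$

**The objective.** The variable $\boldsymbol X\in\mathbb R^n$ consists of $(\boldsymbol y^1,\boldsymbol y^2,\boldsymbol x',\boldsymbol t')\in\mathbb R^{490d}$ and unused coordinates. On the ball of radius $R_1=4R_0/r$, let
$$F_u(\boldsymbol X)=\Phi_u(\boldsymbol y^1+\lambda_u\boldsymbol y^2)+\mu H_u(\boldsymbol y,\boldsymbol x',\boldsymbol t')+\max\{0,|\boldsymbol X|-R_0\}.$$
Let $\boldsymbol X_u^*$ be the point with $\boldsymbol y=\boldsymbol s_u$, with $(\boldsymbol x',\boldsymbol t')$ the minimizer used in (4), and with the unused coordinates zero.

**Parameters.** Call the instance *regular* if all its standard Gaussian scalars are at most $\Lambda$ in absolute value. There are $O(\Lambda^3)$ of them, so this has probability at least $0.999$ for large $n_0$.

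The parameters are chosen in the order below, and the stated bounds refer to regular instances. Each parameter is a power of $\Lambda$ whose exponent depends only on the earlier exponents, so all exponents are absolute constants.

1. Choose $\delta\le1/(2N^2)$ so that the bounds of Lemma 1 for the $N$ value locks sum to at most $0.0005$.
2. Choose $L_0\ge1$ so that, for every $K\ge1$ and $\sigma\le1/(2\Lambda)$,
$$\Phi_v(\boldsymbol k_v+\boldsymbol w)\le\omega_v+L_0|\boldsymbol w|\quad\text{whenever }|\boldsymbol w|\le1/L_0. \tag{5}$$
This is possible because $P_v\le1/(16d)$ near the key, where the first branch of $\Phi_v$ is at most $-1\le\omega_v$.
3. Choose $\nu\le1/(2N)$ so that $\boldsymbol y=\boldsymbol s_u$ satisfies $|\boldsymbol y^1+\lambda_v\boldsymbol y^2-\boldsymbol k_v|\le\delta/(10L_0)$ whenever $v=\pi(u)$. The error is zero for equal colors, and at most $4\nu N\max_w|\boldsymbol k_w|$ otherwise.
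4. Choose $R_0\ge1$ to bound all $|\boldsymbol X_u^*|$, uniformly in $\sigma\le1$. Choose $K$ so that $K-1$ bounds every $G_v$ at all arguments arising from $|\boldsymbol X|\le R_1$.
5. Choose $\delta'$ so that the bounds of Lemma 1 for the $N$ point locks sum to at most $0.0005$.
6. Choose $\sigma\le\delta/(20\Lambda)$ so that every $H_u$ is convex, and so that the last term of (4) is at most $\frac18\sigma\delta'(\delta/(30L_0))^2$ in absolute value for $|\boldsymbol y|\le R_1$.
7. Choose $\mu\le1$ so that $\mu|H_u|\le\delta/10$ on the domain. Let $L_1$ bound the absolute values and the Lipschitz constants of all $F_u$.

For a regular instance, $f(u,\boldsymbol x)=F_u(R_1\boldsymbol x)/(L_1R_1)$ belongs to $\mathcal F$.

**Lemma 3 (Unique configuration).** *If $K_0$ is large enough, every $(\varepsilon,r)$-local minimum of a regular instance has configuration $z_T$.*

*Proof.* Let $(u,\boldsymbol X/R_1)$ be such a point. By convexity, $F_u(\boldsymbol X)\le\min F_u+\varepsilon'$, where $\varepsilon'=2\varepsilon L_1R_1/r$. Compare $\boldsymbol X$ with $\boldsymbol X_u^*$, at which the term $\Phi_u$ takes its minimum $\omega_u$ and the penalty vanishes. For large $K_0$, Equation (4) and Choice 6 give
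$$|\boldsymbol y-\boldsymbol s_u|\le\delta/(30L_0),\qquad|\boldsymbol X|\le R_0+1. \tag{6}$$

Suppose that $u\ne z_T$, and let $v$ be its successor. Then $\omega_v\le\omega_u-0.9\delta$.

If $\pi(u)=v$, then Choice 3, (5) and (6) give $\Phi_v(\boldsymbol y^1+\lambda_v\boldsymbol y^2)\le\omega_v+\delta/5$. Hence $F_v(\boldsymbol X)\le F_u(\boldsymbol X)-\delta/2$, with $v\in B(u)$.

Otherwise $v\in A(u)$. In this case $|\boldsymbol X_v^*-\boldsymbol X|\le4R_0=rR_1$ and $F_v(\boldsymbol X_v^*)\le F_u(\boldsymbol X)-\delta/2$.

Both cases contradict Definition 1 for large $K_0$. ∎

### 3.5 Progress along the walk

Fix an algorithm as in Theorem 2, and enforce its evaluation budget on all instances, regular or not.

This budget exceeds $q$. To see this, give all configurations the same function $\mu H+\max\{0,|\boldsymbol X|-R_0\}$, with target $\pm\boldsymbol e_1$ and a random sign. By the argument for (6), a local minimum reveals the sign. Lemma 1 rules this out within $q$ evaluations.

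Append $q+1$ evaluations at the returned configuration, which at most doubles the cost. Let $Q$ be the new cost, and let $h=Q/(q+1)\ge1$.

**The delayed experiment.** An evaluation at $u$ makes one query to its point lock. If $P_u\ge1/(8d)$, the first branch of $\Phi_u$ is used and the value lock is not queried. By Choice 4, this does not alter regular instances. Otherwise the evaluation also makes one query to the value lock.

Say that $u$ is *opened* when it receives its $(q+1)$-th evaluation, and that this opening *consults* $u$ and $\pi(u)$. There are at most $h$ openings.

Now delay all the locks. When $u$ is opened, first switch the value locks of $u$ and $\pi(u)$, if they have not been switched. Then compute $\boldsymbol s_u$ and switch the point lock of $u$.

This changes the law of the experiment by at most $0.001$ in TV. To check this, first delay the point locks one at a time. Given the walk, colors, screens and value locks, the shift of a point lock is fixed, and the rest of the experiment is a randomized algorithm querying that lock. After these replacements, a key is used only once its owner has been consulted. The value locks can therefore be delayed one at a time in the same way.

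All runs below take place in the delayed experiment, with common colors and common seeds for all random draws. Runs on two instances coincide at least until they consult a vertex whose level or pointer differs between the instances.

If $N/(4000\gamma h)<3$, then $Q\ge cn^2N/\gamma$, and Theorem 2 holds because $a,b<N$. Otherwise, let $T$ be the largest odd integer not exceeding $N/(4000\gamma h)$. Put
$$Z_j=\{z_{j-1}\}\cup W_j\cup\dots\cup W_T,$$
and let $\tau_j$ be the first time at which a vertex of $Z_j$ is consulted. These times are nondecreasing in $j$.

Three cases are treated, each with its own notion of *step*.

| Case | $\mathcal H$ | A step is | $L$ |
|---|---|---|---|
| 1 | $B$ | an opening | $1$ |
| 2 | $A$ | an opening | $\lfloor a/(2000\gamma)\rfloor$ |
| 3 | $B$ | an evaluation | $\lfloor b/(2000\gamma)\rfloor$ |

Cases 2 and 3 are used only when $L\ge1$. In Case 3, assume also that
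$$Q\le N(q_0+1)/(1000\gamma). \tag{7}$$

Call $j\le T-2$ *short* if $\tau_{j+2}<\infty$ and the interval $[\tau_j,\tau_{j+2})$ contains fewer than $L$ steps.

**Lemma 4 (Short intervals).** *In each case, each $j$ is short with probability at most $0.51$.*

*Proof.* Let $I_j$ be the instance whose walk stops at $z_j$, and let $\pi'$ be its pointer. Its levels and pointers agree with the true ones outside $Z_{j+1}$. Write $\bar u=\{u,\pi'(u)\}$, omitting a missing pointer. Let $Y=\{z_{j-1}\}\cup W_j$, and let $w$ be the first vertex of $W_{j+1}$.

The *reference run* is the run on $I_j$, with one change in Case 3. There, the target of $z_j$ is built from an independent spare key, as if that key belonged to a vertex of the opposite color.

In any run, let $\tau'$ be the first opening of a vertex $u$ with $\bar u\cap Y\ne\emptyset$. Observe the run up to and including the $L$-th step from time $\tau'$ on, or to its end if there are fewer steps. Define the following *violations* within this period.

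- **V1.** A vertex $u$ opened before $\tau'$ has $\bar u\cap Z_{j+1}\ne\emptyset$, or the vertex opened at $\tau'$ lies in $Z_{j+1}$.
- **V2.** An opened vertex $u$ has $\bar u\cap Z_{j+2}\ne\emptyset$, or $w\in Z_{j+2}$.
- **V3** (Cases 2 and 3). A step from time $\tau'$ on is at a vertex $u$ with $\bar u\cap W_{j+1}\ne\emptyset$.
- **V4** (Case 3). The vertex $w$ receives more than $q_0$ evaluations before $\tau'$.

*Violations are unlikely in the reference run.* Until the answer at time $\tau'$, this run coincides with the run on $I_{j-1}$. The latter consults at most $2h$ vertices and is independent of $(z_j,W_{j+1},\dots,W_T)$. By (1), a fixed vertex lies in $Z_{j+1}$ with probability at most $2\gamma T/N$. Hence $\mathbb P[\mathrm{V1}]\le4h\gamma T/N\le0.001$.

In the run on $I_{j-1}$, at most $Q/(q_0+1)$ vertices receive more than $q_0$ evaluations. A fixed vertex equals $w$ with probability at most $\gamma/N$. So (7) gives $\mathbb P[\mathrm{V4}]\le0.001$.

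The set $Z_{j+2}$ is independent of the reference run and of $w$, which gives $\mathbb P[\mathrm{V2}]\le0.002$. Given the reference run and $z_j$, the segment $W_{j+1}$ has the law of $\mathcal W(z_j)$. Hence $\mathbb P[\mathrm{V3}]\le2L\gamma/D\le0.001$.

*Case 1.* Without violation, the true run and the reference run coincide before $\tau'$. The vertex $u$ opened at $\tau'$ lies outside $Z_{j+1}$, so $\pi(u)=\pi'(u)$. Thus $\tau_j=\tau'$, and this opening does not consult $Z_{j+2}$. So $j$ is not short.

*Case 2.* The milestone $z_j$ has no pointer unless it is visited again. The two instances therefore agree outside $W_{j+1}\cup Z_{j+2}$. Without violation, the runs coincide throughout the period, $\tau_j=\tau'$, and $Z_{j+2}$ is not consulted during the period. So $j$ is not short.

*Case 3.* With probability $1/2$, the colors of $w$ and $z_j$ differ. Fix the walk and such colors. Add one more violation:

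- **V5.** An evaluation at $w$ has $P_w<1/(8d)$.

Stop each run at its first violation, before answering the corresponding evaluation, or at the end of the period. Until then, both runs use the same data, except at the opening of $z_j$. There the true run uses $\boldsymbol k_w$, and the reference run uses the spare key. This opening occurs no earlier than $\tau'$.

By V3 and V4, there are at most $q_0$ answered evaluations at $w$, all before $\tau'$. By V5, none of them queries the value lock of $w$. By V1 and V3, no other opening consults $w$. The value-lock part of $\boldsymbol k_w$ is therefore a fresh sample.

Consequently, both stopped runs are executions of one algorithm that evaluates $P_w$ at most $q_0$ times and afterwards may request a screen key. It receives the true key in one run and an independent copy in the other. By Lemma 2,
$$\mathbb P[\text{no V1–V5 in the true run}]\ge\mathbb P[\text{no V1–V4 in the reference run}]-0.002.$$

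Suppose that the true run has no violation. Every vertex $u$ opened during the period has $\pi(u)=\pi'(u)$, except for $z_j$, whose pointer is $w\notin Z_{j+2}$. Thus $\tau_j=\tau'$, and $Z_{j+2}$ is not consulted during the period. Altogether, $j$ is short with probability at most $0.5+0.007$. ∎

*Proof of Theorem 2.* By Lemma 3, the delayed experiment returns the configuration $z_T$ with probability at least $2/3-0.002$. In that event, the appended evaluations ensure that $z_T$ is opened, so all $\tau_j$ are finite.

Consider the $(T-1)/2$ odd indices $j\le T-2$. By Lemma 4 and Markov's inequality, the probability that nine tenths or more of them are short is at most $0.57$. Hence some run returns $z_T$ and has at least a tenth of these indices not short. Their intervals are disjoint, so this run makes at least $cLT\ge cLN/(\gamma h)$ steps.

The number of steps is at most $h$ in Cases 1 and 2, and at most $Q$ in Case 3. Since $Q=(q+1)h$ and $q\ge cn^2$, the three cases give
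$$Q\ge cn^2\sqrt{N/\gamma},\qquad Q\ge cn^2\sqrt{Na}/\gamma,\qquad Q\ge cn\sqrt{Nb}/\gamma.$$

If $L=0$ in Case 2 or Case 3, the corresponding bound follows from the first one. If (7) fails, then
$$Q\ge\frac{cnN}{\gamma\log\Lambda}\ge\frac{cn\sqrt{Nb}}{\gamma\log\Lambda}.$$
Averaging the three bounds proves the theorem. ∎

## 4 The cost of the four types

Identify the categories of each categorical variable with a cyclic group. Call the categorical neighborhoods *homogeneous* if they are invariant under translations and contain every change of a single variable. Hamming balls are homogeneous. So are the neighborhoods with $m=|\mathcal X^{\rm cat}|-1$, whatever the distance.

Suppose that each integer variable takes between 2 and $R$ consecutive values. Let $\kappa$ be the ratio of the largest to the smallest number of integer neighbors, with $\kappa=1$ if there are no integer variables. Then $\kappa\le2$ for $\eta=1$, and $\kappa=1$ for binary variables and any $\eta$.

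**Proposition 1 (Dispersion).** *With homogeneous categorical neighborhoods, all four systems of Table 1 are $\gamma$-dispersing with $\gamma=\kappa(1+n^{\rm cat}+2Rn^{\rm int})$.*

*Proof.* Start at a uniform element of $\mathcal H(u)$. Each set $\mathcal H(u)$ has at least $D/\kappa$ elements, and each vertex belongs to at most $D$ such sets. The first vertex therefore satisfies (1) with $\kappa$ in place of $\gamma$.

Next, resample the categorical variables uniformly, one at a time. Then treat the integer variables one at a time. Regard a range of $R'$ values as a cycle of length $2R'$ folded in two. Lift the current value to one of its two preimages at random. Advance around the cycle by a uniform number of unit moves in $\{0,\dots,2R'-1\}$, and stay still for the remaining time.

Every move is an arc of $\mathcal G$ or leaves the vertex unchanged. The endpoint is uniform and independent of the first vertex. The kernel from the first vertex to the position at any fixed time is doubly stochastic, so every position satisfies the same bounds as the first. Sum over the positions and erase loops. ∎

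**Corollary 1 (Cost of each type).** *Suppose that the categorical neighborhoods are homogeneous, that $R$ and $\kappa$ are bounded, and that $n\ge n_0$. Let $\varepsilon=\Lambda^{-K_1}$ for a constant $K_1\ge K_0$. Then the optimal cost of each type is given by Table 1, up to factors polynomial in $\log\Lambda$.*

*Proof.* Since $n^{\rm cat}+n^{\rm int}\le\log_2N$, Proposition 1 gives $\gamma=O(\log N)$. Apply Theorems 1 and 2. ∎

Four consequences follow, all up to logarithmic factors.

- **Polling is free up to about $n^2$ neighbors.** The weakest type costs $n^2\sqrt N$ whenever $m+k\le n^2$.
- **The expensive interaction is between categorical and continuous variables.** For $k\le n^2$, passing from [cat, int, cont] to [cat–cont, int] multiplies the optimal cost by $\min\{\sqrt m,n\}$. No replacement for the extended poll avoids this factor.
- **The strongest type costs little more.** For $\eta=1$ one has $k\le2\log_2N$. The [cat–int–cont] minimum then costs the same as the [cat–cont, int] minimum.
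- **Complete neighborhoods separate the types sharply.** Without integer variables and with $m=N-1$, the weakest type costs $nN+n^2\sqrt N$. The other types cost $n^2N$, as much as global minimization. With the choice $m\approx\sqrt N$ made in [5], these costs become $nN^{3/4}+n^2\sqrt N$ and $n^2N^{3/4}$.

## 5 Discussion

The optimal cost of a mixed-variable local minimum is the geometric mean of an enumeration cost and a verification cost. Algorithm 1 attains it by balancing an initial design of solved configurations against the subsequent descent. The lower bound extends to every class containing $\mathcal F$, including the constrained and nonconvex Lipschitz problems addressed by CatMADS. The matching upper bound requires a solver for the continuous subproblems.

The bounds are worst-case statements for a neighborhood system fixed in advance. They do not limit the benefit of a learned distance on structured problems. The exponent $K_0$ has not been optimized, but the tolerance must decrease polynomially with $N$. Indeed, a descent that requires a decrease of $\varepsilon/2$ stops after $O(1/\varepsilon)$ moves, whatever the value of $N$.

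The hard instances are nonsmooth, and the corresponding costs for smooth objectives are not determined here. The costs for neighborhoods that disperse poorly, such as those of a few integer variables with very large ranges, also remain open.
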